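# Three Time Scales for the Hamiltonian Prior in Differential Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential reinforcement learning builds a physical prior into its policies by giving them the form $G=\mathrm{Id}+\Delta S\nabla g$, where $S$ is the symplectic matrix and $g$ is a scalar score. We ask how long this prior lasts. With the Hessian of the score bounded by one, we show that every smooth orientation-preserving embedding $\Phi$ of a ball in $\mathbb R^d$ is exactly an iterate of a single policy once $\Delta$ is small. Apart from translations, the shortest horizon has one of three orders. It is $\Theta(\Delta^{-1})$ if $\Phi$ is symplectic, and $\Theta(\Delta^{-1}\log\Delta^{-1})$ if $\Phi$ preserves volume without being symplectic. In all other cases it is asymptotic to $\frac2d\max|\log\det D\Phi|\,\Delta^{-2}$. The same scales govern uniform approximation. Thus the symplectic constraint can be lost in logarithmic physical time, while the volume constraint lasts exponentially longer.

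## 1 Introduction

Structural priors help a learning algorithm by excluding behavior that it would otherwise have to rule out from data. Differential Policy Optimization (dfPO), introduced by Nguyen and Bajaj [1], obtains its prior from Pontryagin's maximum principle. It learns a score on the state–adjoint space and moves by an explicit Euler step of the associated Hamiltonian field. Their analysis bounds the error in learning such an operator, and their small-step result uses Lipschitz constants of size $1+\mathcal O(\Delta)$.

That analysis does not determine what the prior excludes. A Hamiltonian flow preserves the symplectic form, and hence volume, forever. An Euler step violates both laws at order $\Delta^2$, and a freely chosen score can steer the violations. This leads to our question:

> Given a map from initial to terminal points, how many steps does a dfPO policy need to produce it?

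Adding up one-step errors suggests $\Delta^{-2}$ steps for every nonsymplectic map. That guess is wrong, because the two errors behave differently:

1. **Symplectic error can be amplified.** An error made while phase space is stretched can become large when the stretching is undone.
2. **Volume error only accumulates.** Log-determinants add along a trajectory, regardless of stretching.

**Contributions.**

1. We represent every smooth orientation-preserving embedding of a ball exactly, with one time-independent score and no extra coordinates.
2. We determine the order of the shortest horizon for every such map. For maps that change volume we also find the leading constant, which depends only on the extreme values of the Jacobian.
3. We identify the embeddings that are uniform limits of policies on each time scale.

**Organization.** Section 2 defines the horizon and outlines the construction. Section 3 gives the results, and Section 4 applies them to mechanical systems. Section 5 discusses earlier work. The constructions are proved in full in the Appendix.

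## 2 Hamiltonian policies

### 2.1 Problem formulation

Let $d=2n$, write $x=(s,p)\in\mathbb R^n\times\mathbb R^n$, and set
$$S=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$
Matrix norms are operator norms, and smooth means $C^\infty$. A score $g:\mathbb R^d\to\mathbb R$ is **admissible** if it is smooth and $\|\nabla^2g\|\le1$ everywhere. For $0<\Delta<1$, its **step**
$$G_g=\mathrm{Id}+\Delta S\nabla g$$
is a diffeomorphism with Lipschitz constant at most $1+\Delta$. Any other Hessian bound amounts to rescaling $\Delta$.

Let $B$ be the closed unit ball. A **target** is a smooth injective map $\Phi:B\to\mathbb R^d$ with $\det D\Phi>0$. Write $\ell_\Phi=\log\det D\Phi$ for its log-Jacobian. The target is *volume-preserving* if $\ell_\Phi=0$, and *symplectic* if $D\Phi^TSD\Phi=S$.

**Definition 2.1.** The **horizon** $H_\Delta(\Phi)$ is the least $H$ for which some admissible $g$ satisfies $G_g^{(H)}=\Phi$ on $B$. Here $G^{(H)}$ is the $H$-fold iterate.

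We also need a version in which the score can change. For targets $X,Y$, let $m_\Delta(X,Y)$ be the least $m$ such that
$$Y=G_{g_m}\circ\dots\circ G_{g_1}\circ X$$
with all $g_j$ admissible. This quantity satisfies the triangle inequality. In both definitions the minimum of the empty set is $\infty$.

All asymptotics are as $\Delta\to0$. Implied constants may depend on $d$ and on the targets.

### 2.2 Outline of the construction

1. **Correction.** Every small perturbation $\mathrm{Id}+\Delta^2f$ is an exact composition of $4d-2$ steps. This turns approximate constructions into exact ones.
2. **Amplification.** A volume-preserving map factors into symplectic maps and linear shears. Conjugation by a hyperbolic symplectic matrix shrinks each shear to size $\Delta^2$ in logarithmic time.
3. **Volume change.** Alternating $g$ and $-g$ changes volume slowly. Volume-preserving rearrangements are negligible on this scale, so we can separate small regions and drive each at its own optimal rate.
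4. **Assembly.** Successive scores are placed at the vertices of a large polygon. One score then carries the ball around the polygon and applies them in order.

## 3 Theoretical analysis

### 3.1 Exact horizons

We begin with three estimates that every policy obeys.

**Proposition 3.1.** *Let $\Psi$ be a composition of $H$ steps, and put $T=H\Delta$. At every point,*
$$\|D\Psi-I\|\le e^T-1,\qquad \|D\Psi^TSD\Psi-S\|\le\frac\Delta2e^{2T},\qquad |\ell_\Psi|\le nH\log\frac1{1-\Delta^2}.\tag{1}$$

*Proof.* Each step has derivative $I+\Delta A$, where $\|A\|\le1$ and $A^TS=-SA$. Expanding the product gives the first bound.

Next, $(I+\Delta A)^TS(I+\Delta A)=S+\Delta^2A^TSA$. By telescoping, the second quantity is at most
$$\Delta^2\sum_{j=0}^{H-1}(1+\Delta)^{2j}\le\frac\Delta2e^{2T}.$$

Finally, $A^T$ is similar to $-A$, so $\det(I+\Delta A)^2=\det(I-\Delta^2A^2)$. This lies between $(1-\Delta^2)^d$ and $(1+\Delta^2)^d$. Take logarithms and sum over the steps. ∎

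The main theorem shows that these three obstructions determine the order of the horizon for every target.

**Theorem 3.2.** *Let $\Phi$ be a target other than a translation.*

*(a) If $\Phi$ is symplectic, then $H_\Delta(\Phi)=\Theta(\Delta^{-1})$.*

*(b) If $\Phi$ preserves volume but is not symplectic, then $H_\Delta(\Phi)=\Theta(\Delta^{-1}\log\Delta^{-1})$.*

*(c) If $\Phi$ does not preserve volume, then*
$$\lim_{\Delta\to0}\Delta^2H_\Delta(\Phi)=\frac2d\,\max_B|\log\det D\Phi|.$$

*The same statements hold for $m_\Delta(\mathrm{Id},\Phi)$.*

*Proof.* The three lower bounds follow from the three inequalities in (1). In (b), for instance, the symplectic defect is a fixed positive number at some point, which forces $T\ge\frac12\log\Delta^{-1}-\mathcal O(1)$.

The upper bounds for $m_\Delta$ are Propositions B.3, B.5 and B.8. Lemma A.2 transfers them to a single score after replacing $\Delta$ by $\theta\Delta$, for any fixed $\theta<1$. Letting $\theta\uparrow1$ gives the constant in (c). ∎

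Case (b) occurs only for $d\ge4$.

### 3.2 Uniform approximation

The three scales do not depend on insisting on exact equality. Choose a horizon $H=H(\Delta)$ and let $T=H\Delta$. Call a target **reachable** if there are admissible scores $g_\Delta$ with $G_{g_\Delta}^{(H)}\to\Phi$ uniformly on $B$. We write $a\ll b$ for $a/b\to0$.

**Corollary 3.3.** *The reachable targets are exactly the following.*

| Terminal time | Reachable targets |
|---|---|
| $1\ll T\ll\log\Delta^{-1}$ | symplectic |
| $\log\Delta^{-1}\ll T\ll\Delta^{-1}$ | volume-preserving |
| $T\Delta\to\tau\in(0,\infty)$ | those with $e^{-n\tau}\le\det D\Phi\le e^{n\tau}$ |

*Proof.* Lemma A.2 applies to every sufficiently long horizon. Together with the upper bounds for $m_\Delta$, it gives exact representations in all listed cases except $\max|\ell_\Phi|=n\tau$. In that case, Lemma A.3 lets us write $\Phi=W\circ R_{\ell_\Phi}$, where $W$ preserves volume and $R_\ell$ is defined in (2). Approximate $\Phi$ by $W\circ R_{\theta\ell_\Phi}$ and let $\theta\uparrow1$ sufficiently slowly.

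Conversely, suppose $\Psi_\Delta=G_{g_\Delta}^{(H)}\to\Phi$ uniformly, and let $U\subset B$ be a closed ball. By homotopy invariance of the degree, the indicator of $\Psi_\Delta(U)$ converges to that of $\Phi(U)$ off the null set $\Phi(\partial U)$. Hence the volumes converge. Applying (1) and shrinking $U$ gives the Jacobian restrictions in the last two rows.

In the first row, (1) gives $\Psi_\Delta^*\omega\to\omega$ uniformly, where $\omega$ is the standard symplectic form. The radial primitive of $\Psi_\Delta^*\omega-\omega$ tends uniformly to zero on $B$. So does Moser's vector field [16] for the segment between these two forms. On any smaller concentric ball, its flow gives embeddings $\psi_\Delta\to\mathrm{Id}$ for which $\Psi_\Delta\circ\psi_\Delta$ is symplectic.

These compositions converge uniformly to $\Phi$. The Eliashberg–Gromov theorem [17, §2.2] says that a locally uniform limit of symplectic embeddings of a ball has a symplectic derivative wherever it is differentiable. Thus $\Phi$ is symplectic. ∎

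## 4 Application to mechanical systems

Let $f$ be a smooth Lipschitz force, and let $\Phi_t$ be the time-$t$ flow, restricted to $B$, of
$$\dot s=p,\qquad \dot p=f(s)-\gamma p.$$
Liouville's formula gives $\ell_{\Phi_t}=-n\gamma t$. The three scales correspond to three kinds of force.

**Potential forces.** If $\gamma=0$ and $f$ is a gradient, then $\Phi_t$ is symplectic, and $\mathcal O(\Delta^{-1})$ steps suffice.

**Circulatory forces.** Suppose $\gamma=0$ and $Df(0)$ is not symmetric. At the origin, the derivative of $D\Phi_t^TSD\Phi_t$ at $t=0$ has the nonzero block $Df(0)-Df(0)^T$. For each small $t>0$, the horizon is therefore $\Theta(\Delta^{-1}\log\Delta^{-1})$. The absence of a potential costs only a logarithm.

**Friction.** If $\gamma,t>0$, then
$$H_\Delta(\Phi_t)\sim\gamma t\,\Delta^{-2},$$
for every force $f$ and in every dimension.

## 5 Related works

**Hamiltonian layers.** A single Euler step is symplectic exactly when $\nabla^2g\,S\,\nabla^2g=0$; see Feng and Wang [2] and the recent treatment by He [3, Proposition 1]. Compositions of symplectic shears approximate symplectic maps [4, 5, 6], but never leave that class. Celledoni et al. [7] and Zakwan et al. [8] approximate general maps with Hamiltonian networks by doubling the dimension and projecting. Theorem 3.2 gives exact representations in the original phase space, with one score and matching lower bounds. We know of no earlier version of its logarithmic regime or its sharp constant.

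**Factorization of diffeomorphisms.** Bartlett, Evans and Long [9] factor smooth bi-Lipschitz maps into unrestricted near-identity maps. Haller and Teichmann [10] use an inverse function theorem to obtain fiber-preserving factors. Abdelgalil and Georgiou [11] study factorizations based on optimal transport. Our factors satisfy a different differential constraint, and we determine their minimal number as they approach the identity.

**Borrowed techniques.** The slow field in Lemma B.6 comes from backward error analysis of Euler's method [12]. Reformulating a geometric equation to avoid loss of derivatives is in the spirit of Günther [13]. Deducing regularity from equivariance goes back to Ebin and Marsden [14]. The $2d-1$ vectors in Lemma B.1 are the standard configuration from real phase retrieval [15]. Müller [18] studied rigidity of almost symplectic embeddings by combining Moser's method with symplectic rigidity, as we do in Corollary 3.3.

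## 6 Conclusion

The strength of the Hamiltonian prior depends on the horizon. With bounded Hessian, it enforces symplectic behavior until times of order $\log\Delta^{-1}$ and volume preservation until times of order $\Delta^{-1}$. On the latter scale, a pointwise Jacobian bound is the only restriction left. The leading constants in cases (a) and (b) remain open.

## A Basic tools

### A.1 Combining scores

**Lemma A.1.** *If $g$ is smooth, $\|\nabla^2g\|\le\theta<1$, and $K$ is compact, then some compactly supported admissible score equals $g$ near $K$.*

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Multiply $g$ by $\chi(\log|x|/\log\rho)$. For $k=1,2$, the $k$-th derivatives of this factor are $\mathcal O(|x|^{-k}/\log\rho)$. At infinity, $g=\mathcal O(|x|^2)$ and $\nabla g=\mathcal O(|x|)$. The product therefore has Hessian norm at most $\theta+\mathcal O(1/\log\rho)$. Take $\rho$ large. ∎

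**Lemma A.2.** *There is a constant $C_0\ge3$ with the following property. If $0<\theta<1$ and the integer $H$ satisfies*
$$H\ge\max\{m_{\theta\Delta}(\mathrm{Id},\Phi),\,C_0/\Delta\},$$
*then $G_g^{(H)}=\Phi$ on $B$ for some admissible $g$.*

*Proof.* Rescale the scores by $\theta$ and pad with zero scores. This writes $\Phi=G_{g_{H-1}}\circ\dots\circ G_{g_0}$ on $B$, with step size $\Delta$ and Hessian norms at most $\theta$. By Lemma A.1, we may replace the $g_j$ by compactly supported admissible scores.

For large $\rho$, put
$$\vartheta=\frac{2\pi}H,\qquad r=\frac{\rho\vartheta}4,\qquad c_j=\rho(e^{j\vartheta S}-I)e_1,\qquad a_j=S^{-1}(c_{j+1}-c_j).$$
Then $c_0=c_H=0$. The balls of radius $r$ about $c_0,\dots,c_{H-1}$ are disjoint, because $2\rho\sin(\vartheta/2)>2r$. The function $b(x)=\frac\vartheta2|x+\rho e_1|^2$ satisfies $|a_j-\nabla b(c_j)|\le\rho\vartheta^2/2$.

Fix a smooth $\chi$ supported in the unit ball and equal to $1$ for $|x|\le\frac12$. Define
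$$\psi(x)=b(x)+\sum_{j=0}^{H-1}\chi\Big(\frac{x-c_j}r\Big)\big[b(c_j)+a_j\cdot(x-c_j)-b(x)\big].$$
On the $j$-th ball, the bracket, its gradient and its Hessian are bounded by $3\vartheta r^2$, $3\vartheta r$ and $\vartheta$. Hence $\|\nabla^2\psi\|\le C_0/H$, with $C_0$ depending only on $\chi$. Within distance $r/2$ of $c_j$, the function $\psi$ is affine with gradient $a_j$.

Take $\rho$ so large that the supports of the $g_j$ and all intermediate images of $B$ lie in $\{|x|<r/2\}$. Then
$$g=\psi/\Delta+\sum_jg_j(\cdot-c_j)$$
is admissible, since at each point at most one summand has nonzero Hessian. For $|x|<r/2$,
$$G_g(c_j+x)=c_{j+1}+G_{g_j}(x).$$
Iterating this identity proves the claim. ∎

### A.2 Isotopies

For a smooth function $\ell$, the Knothe–Rosenblatt-type map
$$R_\ell(x)=\Big(\int_0^{x_1}e^{\ell(t,x_2,\dots,x_d)}\,dt,\ x_2,\dots,x_d\Big)\tag{2}$$
has log-Jacobian $\ell$. It is a target when $\ell\in C^\infty(B)$. The next lemma is a form of the standard isotopy extension argument, and it holds for balls of any radius.

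**Lemma A.3.** *(i) Every target is the restriction of the time-one map of a smooth, compactly supported, time-dependent vector field. For a symplectic target, the field can be taken to be $S\nabla h_t$ with $h_t$ compactly supported.*

*(ii) If targets $X,Y$ satisfy $\ell_X=\ell_Y$, then $Y=W\circ X$, where $W$ is the time-one map of a smooth, compactly supported, time-dependent divergence-free field.*

*Proof.* (i) The targets $t^{-1}(\Phi(tx)-\Phi(0))+t\Phi(0)$ join $D\Phi(0)$ smoothly to $\Phi$. They are symplectic if $\Phi$ is. Since $GL_d^+(\mathbb R)$ and the symplectic group are connected, we obtain a smooth path $X_t$ of targets from $\mathrm{Id}$ to $\Phi$, again symplectic if $\Phi$ is.

Extend the velocity $\dot X_t\circ X_t^{-1}$ smoothly from $\{(t,X_t(x))\}$, with compact support in space. In the symplectic case, the Poincaré lemma, pulled back to $B$, writes the velocity as $S\nabla h_t$. We then extend $h_t$ instead.

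(ii) By (i), there is a smooth path $Z_t$ of diffeomorphisms of $\mathbb R^d$, equal to the identity outside a compact set, with $Z_0|_B=X$ and $Z_1|_B=Y$. Put $\ell_t=\ell_{Z_t}$. Each $R_{\ell_t}$ is a diffeomorphism of $\mathbb R^d$, and $R_{\ell_0}=R_{\ell_1}$ on $B$. Thus
$$X_t=Z_t\circ R_{\ell_t}^{-1}\circ R_{\ell_0}|_B$$
joins $X$ to $Y$, and its Jacobian does not depend on $t$. Its velocity is therefore divergence-free. By the Poincaré lemma, the associated $(d-1)$-form has a primitive depending smoothly on $t$. Extend that primitive with compact support. ∎

### A.3 Analytic facts

**Euler convergence.** Let $V_t$ be a smooth vector field with complete flow. Consider maps $\mathrm{Id}+hV_{jh}+he_j$, where the $e_j$ are $\mathcal O(\epsilon)$ in $C^2$ on compact sets, uniformly in $j$. As $h,\epsilon\to0$, the composition of the first $\lfloor t/h\rfloor$ maps is within $\mathcal O(h+\epsilon)$ of the time-$t$ flow, in $C^2$ on compact sets. This is the usual Gronwall estimate for Euler's method, applied to the equation together with its first two variational equations.

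**Periodic spaces.** Fix a period $P$. Let $\mathcal X$ be the space of mean-zero $C^{1,1/2}$ vector fields on $\mathbb R^d/P\mathbb Z^d$. Let $\mathcal Y$ be the space of mean-zero $C^{0,1/2}$ two-forms that are closed as distributions.

We use the Schauder estimate that a Fourier multiplier, smooth and homogeneous of degree $-1$ away from zero, gains one derivative on mean-zero periodic Hölder spaces. In particular, consider a homogeneous first-order operator with constant coefficients and symbol $\mathrm iQ(\xi)$. If $Q(\xi)$ is onto for every real $\xi\ne0$, then $-\mathrm iQ^T(QQ^T)^{-1}$ defines a right inverse that gains one derivative.

For an invertible skew matrix $\Omega$, define the symmetric bilinear operation
$$\beta_\Omega(u,v)=Du^T\Omega Dv+Dv^T\Omega Du.$$
This is the matrix of the two-form $\mathrm d\big(\sum_{a,b}\Omega_{ab}u^a\,\mathrm dv^b\big)$. It lies in $\mathcal Y$ when $u,v$ are $C^{1,1/2}$ and both $u$ and $Dv$ are periodic.

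Write $x$ for the identity map. By Hodge theory on the torus, every element of $\mathcal Y$ equals $\beta_\Omega(a,x)$ for some $a\in\mathcal X$, obtained by a multiplier of degree $-1$.

**Lemma A.4.** *Let $F(w;f,\Delta)$ be a smooth map, where $\Delta$ is real and $w$, $f$ and $F$ lie in closed translation-invariant subspaces of periodic Hölder spaces. Suppose that $F$ commutes with translations and $F(0;0,0)=0$. Suppose also that $D_wF(0;0,0)$ has a bounded right inverse commuting with translations.*

*Then $F=0$ has a solution $w(f,\Delta)$ for all small $(f,\Delta)$. This solution tends to zero with $(f,\Delta)$, and it is a smooth function whenever $f$ is.*

*Proof.* Let $R$ be the right inverse, and apply the implicit function theorem to $F(R\zeta;f,\Delta)=0$. The resulting $w=R\zeta$ depends smoothly on $f$. By local uniqueness of $\zeta$, it commutes with translations. Hence
$$w(f,\Delta)(y)=w\big(f(\cdot+y),\Delta\big)(0).$$
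If $f$ is smooth, then $y\mapsto f(\cdot+y)$ is smooth as a map into the Hölder space. The right side is then smooth in $y$. ∎

## B Proofs of the upper bounds in Section 3

### B.1 Exact correction

**Lemma B.1.** *For each period $P$ there is $c>0$ such that the following holds. If $\Delta\le c$ and $f$ is a smooth periodic field with $\|f\|_{C^2}\le c$, then $\mathrm{Id}+\Delta^2f$ is a composition of $4d-2$ steps on $\mathbb R^d$.*

*Proof.* Write $\beta=\beta_S$. Let $X$ be a diffeomorphism of $\mathbb R^d$ and $v$ a smooth field. The condition $\beta(v,X)=0$ says that $S\,Dv\,(DX)^{-1}$ is symmetric. It is therefore equivalent to $v\circ X^{-1}=S\nabla g$ for some $g$. In that case,
$$X+\Delta v=G_g\circ X,\qquad \|\nabla^2g\circ X\|=\|Dv\,(DX)^{-1}\|.\tag{3}$$

Put $m=2d-1$. Choose $b_1,\dots,b_m\in\mathbb R^d$ with $|b_i|^2=\frac12$, any $d$ of which are independent. Set $A_i=b_ib_i^TS$. Then $\|A_i\|=\frac12$, $A_i^2=0$ and $A_i^TS=-SA_i$. Consequently,
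$$\beta(A_iu,v)=-\beta(u,A_iv),\qquad \beta(A_ix,x)=\beta(A_ix,A_ix)=0.\tag{4}$$

The unknowns are $w_1,\dots,w_m,z_1,\dots,z_{m-1}\in\mathcal X$. With $z_0=0$ and $z_m=f$, put
$$X_i=x+\Delta^2z_i,\qquad v_i=A_ix+w_i.$$
We pass from $X_{i-1}$ to $X_{i-1}+\Delta v_i$, and then to $X_i$. Both passages have the form (3) if, for $1\le i\le m$,
$$\beta(v_i,X_{i-1})=0,\qquad \beta(z_i-z_{i-1},\,X_{i-1}+\Delta v_i)-\beta(v_i,v_i)=0.\tag{5}$$

By (4), the left sides define a polynomial map into $\mathcal Y^{2m}$ that vanishes when $w,z,f,\Delta$ are all zero. Its derivative in $(w,z)$ at that point has components
$$\beta(w_i,x),\qquad \beta(z_i-z_{i-1}+2A_iw_i,\,x),$$
where now $z_0=z_m=0$.

To construct a right inverse, write the prescribed values as $\beta(a_i,x)$ and $\beta(a_i',x)$, with $a_i,a_i'\in\mathcal X$. Since $\beta(S\nabla u,x)=0$ for every scalar $u$, we may take
$$w_i=a_i+S\nabla u_i,\qquad z_i-z_{i-1}=a_i'-2A_iw_i.$$
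The remaining condition $z_m=z_0$ becomes
$$\sum_i b_i\,(b_i\cdot\nabla u_i)=\sum_i\big(A_ia_i-\tfrac12a_i'\big).$$
The matrix $Q(\xi)$ of the left side has columns $(b_i\cdot\xi)b_i$. For $\xi\ne0$, at most $d-1$ of the numbers $b_i\cdot\xi$ vanish. At least $d$ columns remain, and they span $\mathbb R^d$. Section A.3 gives solutions $u_i\in C^{2,1/2}$, and hence the required right inverse.

Lemma A.4 now gives small smooth solutions of (5). For small $c$, all intermediate maps have derivative uniformly close to $I$, so they are diffeomorphisms of $\mathbb R^d$. By (3), the Hessian norms of the $2m$ scores tend uniformly to $\frac12$ as $c\to0$. The scores are therefore admissible. ∎

**Corollary B.2.** *Each target $X$ has a $C^2(B)$-neighborhood $\mathcal U$ and constants $C,\Delta_0>0$ such that*
$$m_\Delta(Y,Z)\le C\big(1+\Delta^{-2}\|Y-Z\|_{C^2}\big)$$
*for all smooth $Y,Z\in\mathcal U$ and all $\Delta\le\Delta_0$.*

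*Proof.* The smooth compact domain $X(B)$ has a linear extension operator that is bounded in $C^2$ and preserves smoothness [19]. After a cutoff and periodization, we obtain such an operator $E$ with periodic values. Put
$$f_Y=E(Y\circ X^{-1}-\mathrm{Id}),\qquad \Psi_t=\mathrm{Id}+(1-t)f_Y+tf_Z.$$
For small $\mathcal U$, the $\Psi_t$ are diffeomorphisms uniformly $C^2$-close to the identity. They satisfy $\Psi_0\circ X=Y$, $\Psi_1\circ X=Z$, and
$$\Psi_{t+1/k}\circ\Psi_t^{-1}=\mathrm{Id}+k^{-1}(f_Z-f_Y)\circ\Psi_t^{-1}.$$
The last term is periodic, with $C^2$ norm at most $C'\|Y-Z\|_{C^2}/k$. Choose the least $k\ge1$ that makes this bound at most $c\Delta^2$, and apply Lemma B.1 $k$ times. ∎

### B.2 Symplectic targets

**Proposition B.3.** *If $X$ is a target and $\Psi$ is a symplectic diffeomorphism of $\mathbb R^d$, then $m_\Delta(X,\Psi\circ X)=\mathcal O(\Delta^{-1})$. Also, $m_\Delta(\mathrm{Id},\Phi)=\mathcal O(\Delta^{-1})$ for every symplectic target $\Phi$.*

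*Proof.* By Lemma A.3(i), on a ball containing $X(B)$ the map $\Psi$ is generated by a compactly supported Hamiltonian $h_t$. Choose $\Lambda\ge1$ bounding its Hessian, and put $k=\lceil\Lambda/\Delta\rceil$. The Euler maps $\mathrm{Id}+k^{-1}S\nabla h_{j/k}$ are steps with admissible scores $h_{j/k}/(k\Delta)$.

Their composition has $C^2$ error $\mathcal O(\Delta)$ on $X(B)$. Corollary B.2 removes this error in $\mathcal O(\Delta^{-1})$ further steps. The second statement follows because Lemma A.3(i) extends $\Phi$ to a symplectic diffeomorphism. ∎

### B.3 Volume-preserving targets

**Lemma B.4.** *Let $W$ be as in Lemma A.3(ii). On any given compact set, $W$ equals a finite composition of symplectic diffeomorphisms of $\mathbb R^d$ and matrices in $SL_d(\mathbb R)$.*

*Proof.* Periodize the generating field with a large period, and subdivide time. It then suffices to factor a volume-preserving map $\mathrm{Id}+f$, where $f$ is smooth, periodic and as small as we wish in $C^2$.

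Every skew matrix near $S$ is a positive multiple of $MSM^T$ for some $M\in SL_d$. We can therefore choose $M_1,\dots,M_m\in SL_d$ so that the matrices $S_j=M_jSM_j^T$ span all skew matrices. Write $\beta_j=\beta_{S_j^{-1}}$.

The unknowns are $y_1,\dots,y_{m-1}\in\mathcal X$ and a mean-zero periodic scalar $\phi\in C^{2,1/2}$. Put $y_0=0$, $y_m=f+\nabla\phi$ and $X_j=x+y_j$. We solve
$$\beta_j(y_j-y_{j-1},\,X_j+X_{j-1})=0,\qquad 1\le j\le m.\tag{6}$$

The linearization at zero has components $2\beta_j(y_j-y_{j-1},x)$, with $y_m=\nabla\phi$. Since $\beta_j(S_j\nabla u,x)=0$, prescribed values $2\beta_j(a_j,x)$ are attained by $y_j-y_{j-1}=a_j+S_j\nabla u_j$, provided that
$$\nabla\phi-\sum_jS_j\nabla u_j=\sum_ja_j.$$
For $\xi\ne0$, the vectors $S_j\xi$ span $\xi^\perp$. Together with $\xi$ they span $\mathbb R^d$, so the symbol is onto. Lemma A.4 gives a small smooth solution of (6).

Equation (6) says that
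$$DX_j^TS_j^{-1}DX_j=DX_{j-1}^TS_j^{-1}DX_{j-1}.$$
Thus $M_j^{-1}\circ X_j\circ X_{j-1}^{-1}\circ M_j$ is symplectic, and $X_m$ has a factorization of the required kind.

It remains to remove $\phi$. All the factors preserve volume, so
$$\det(I+Df+\nabla^2\phi)=1=\det(I+Df).$$
The derivative of the determinant at $I$ is the trace. For small $f$ and $\phi$, the mean value theorem therefore gives
$$|\operatorname{tr}\nabla^2\phi|\le\tfrac12|\nabla^2\phi|_F$$
pointwise, where $|\cdot|_F$ is the Frobenius norm. By Parseval's identity, $\operatorname{tr}\nabla^2\phi$ and $|\nabla^2\phi|_F$ have equal $L^2$ norms on the torus. Hence $\phi=0$ and $X_m=\mathrm{Id}+f$. ∎

**Proposition B.5.** *If targets $X,Y$ satisfy $\ell_X=\ell_Y$, then $m_\Delta(X,Y)=\mathcal O(\Delta^{-1}\log\Delta^{-1})$.*

*Proof.* The factorization supplied by Lemmas A.3(ii) and B.4 does not depend on $\Delta$. Proposition B.3 handles its symplectic factors. Since elementary shears generate $SL_d$, it remains to realize a matrix $E=I+te_ae_b^T$, with $a\ne b$, on all of $\mathbb R^d$.

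It is enough to do so on $B$. Indeed, differentiating a representation at the origin writes $E$ as a product of equally many matrices $I+\Delta S\Sigma$, with $\Sigma$ symmetric and $\|\Sigma\|\le1$. Each is a step with a quadratic score.

Let $M$ be the diagonal symplectic matrix that halves coordinate $a$, doubles its conjugate coordinate, and fixes the others. For $k=\lceil2\log_2\Delta^{-1}\rceil$,
$$\|M^kEM^{-k}-I\|\le|t|\,2^{-k}\le|t|\Delta^2.$$
By Corollary B.2, the matrix $M^kEM^{-k}$ needs $\mathcal O(1)$ steps. By Proposition B.3, each of $M$ and $M^{-1}$ needs $\mathcal O(\Delta^{-1})$ steps. Differentiation makes these three representations global as well. The identity
$$E=M^{-k}(M^kEM^{-k})M^k$$
now gives the bound. ∎

### B.4 The sharp cost of changing volume

For $\ell,\ell'\in C^\infty(B)$, choose targets $X,Y$ with these log-Jacobians and define
$$\delta(\ell,\ell')=\limsup_{\Delta\to0}\Delta^2m_\Delta(X,Y).$$
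By Proposition B.5, the choice of $X$ and $Y$ does not matter. In particular, $\delta$ satisfies the triangle inequality.

The map $\ell\mapsto R_\ell$ is locally Lipschitz in $C^2$. By Corollary B.2, every $\ell$ therefore has a $C^2$-neighborhood on which
$$\delta(\ell',\ell'')\le C\|\ell'-\ell''\|_{C^2}.\tag{7}$$

For a score $g$, put
$$\kappa_g=-\tfrac12\operatorname{tr}\big[(S\nabla^2g)^2\big].$$
Admissible scores satisfy $|\kappa_g|\le n$. At a point where $\nabla^2g=\operatorname{diag}(a_1,\dots,a_n,b_1,\dots,b_n)$, we have $\kappa_g=\sum_i a_ib_i$.

Fix $\ell$. A **rate** is a function $\kappa_g\circ W\circ R_\ell$, where $g$ is admissible and $W$ is a diffeomorphism of $\mathbb R^d$ with $\det DW=1$. Let $\mathcal K_\ell$ be the closure, in $C^\infty(B)$ with the $C^2$ norm, of the convex hull of the rates.

**Lemma B.6.** *If $\lambda\in\mathcal K_\ell$, then $\limsup_{t\downarrow0}t^{-1}\delta(\ell,\ell+t\lambda)\le1$.*

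*Proof.* First let $\lambda=\kappa_g\circ W\circ R_\ell$ be a rate. Put $v=S\nabla g$ and $V=-\frac12Dv\,v$. The field $V$ grows at most linearly, so it has a complete flow $\varphi_t$. Since $\operatorname{div}v=0$, we have $\operatorname{div}V=\kappa_g$.

Taylor's formula gives
$$G_{-g}\circ G_g=\mathrm{Id}+2\Delta^2V+\mathcal O(\Delta^3)$$
in $C^2$ on compact sets. Thus $\lfloor t/(2\Delta^2)\rfloor$ such pairs approximate $\varphi_t$ with $C^2$ error $\mathcal O(\Delta)$. Corollary B.2 removes the error in $\mathcal O(\Delta^{-1})$ steps. For every target $X$ and fixed $t\ge0$, it follows that
$$\delta(\ell_X,\ell_{\varphi_t\circ X})\le t.\tag{8}$$

Fix $\mu\in C^\infty(B)$ and $\theta\ge0$, and take $X=W\circ R_{\ell+t\mu}$. As $t\downarrow0$, Liouville's formula gives
$$\ell_{\varphi_{\theta t}\circ X}=\ell+t\mu+\int_0^{\theta t}\kappa_g\circ\varphi_u\circ X\,du=\ell+t\mu+t\theta\lambda+\mathcal O(t^2)$$
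in $C^2(B)$. By (7) and (8),
$$\delta(\ell+t\mu,\ \ell+t\mu+t\theta\lambda)\le\theta t+\mathcal O(t^2).$$

For a convex combination $\sum_i\theta_i\lambda_i$ of rates, apply this successively with $\mu=\sum_{j<i}\theta_j\lambda_j$ and add the bounds. Finally, (7) extends the conclusion to $C^2$ limits. ∎

**Lemma B.7.** *The set $\mathcal K_\ell$ contains every $\lambda\in C^\infty(B)$ with $\|\lambda\|_\infty\le n$.*

*Proof.* Put $K=R_\ell(B)$ and $\tilde\lambda=\lambda\circ R_\ell^{-1}$.

**Step 1: the case $\|\lambda\|_\infty<1$.** Choose $\theta$ with $\|\lambda\|_\infty<\theta<1$. There is $u\in C_c^\infty(\mathbb R^d)$ such that
$$\theta\,\partial_1^2u=\tilde\lambda\ \text{ on }K,\qquad \sup|\partial_1^2u|<1.$$
To construct it, extend $\tilde\lambda/\theta$ smoothly, with compact support and supremum norm below one. Integrate twice in $x_1$. The result grows at most linearly in $x_1$ and has bounded $x_1$-derivative. Multiplying by a cutoff $\chi(x_1/\rho)$, with $\rho$ large, therefore changes its second $x_1$-derivative by $\mathcal O(1/\rho)$ and leaves it unchanged near $K$.

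Now flatten $K$ by $W=\operatorname{diag}(\epsilon^{d-1},\epsilon^{-1},\dots,\epsilon^{-1})$, and take
$$g=\tfrac\theta2p_1^2+\epsilon^{2d-2}\,u\circ W^{-1}.$$
With $J=\operatorname{diag}(1,\epsilon^d,\dots,\epsilon^d)$, we have
$$\nabla^2g\circ W=\theta e_{n+1}e_{n+1}^T+J(\nabla^2u)J\ \longrightarrow\ \theta e_{n+1}e_{n+1}^T+(\partial_1^2u)\,e_1e_1^T$$
as $\epsilon\to0$, uniformly with all derivatives. Thus $g$ is admissible for small $\epsilon$, and $\kappa_g\circ W\to\theta\,\partial_1^2u$ in $C^2$. Hence $\lambda\in\mathcal K_\ell$.

**Step 2: uniform approximation when $\|\lambda\|_\infty\le n$.** Fix an integer $k\ge1$, a mesh $h>0$ and $0<\theta<1$. For $1\le j\le k$, consider the closed axis-parallel cubes of side $h(1-\frac1{2k})$ centered at the points of
$$h\mathbb Z^d+\tfrac{jh}k(1,\dots,1).$$
In each coordinate, the gaps belonging to different $j$ are disjoint. Every point is therefore uncovered for at most $d$ values of $j$.

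Fix $j$. Let $Q_i$ be the finitely many cubes that meet $K$, let $c_i$ be their centers, and choose $x_i\in Q_i\cap K$. The quadratic score
$$\frac\theta2\Big(|s|^2+\frac{\tilde\lambda(x_i)}n|p|^2\Big)$$
has Hessian norm $\theta$ and $\kappa=\theta^2\tilde\lambda(x_i)$. By Lemma A.1, it agrees near $Q_i$ with a compactly supported admissible score $q_i$. For large $\rho$, the functions $q_i(\cdot-\rho c_i)$ have disjoint supports, so their sum $g$ is admissible.

The moving cubes $Q_i+tc_i$ stay disjoint for $0\le t\le\rho$, because their centers are $(1+t)c_i$. By cutting off linear functions, we obtain a compactly supported time-dependent Hamiltonian whose field equals $c_i$ near $Q_i+tc_i$. Its time-$\rho$ map $W$ preserves volume and translates each $Q_i$ by $\rho c_i$. Hence
$$\kappa_g\circ W=\theta^2\tilde\lambda(x_i)\quad\text{on }Q_i.$$

Let $r\in\mathcal K_\ell$ be the average of the $k$ rates obtained in this way. All rates are bounded by $n$, so
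$$\|r-\lambda\|_\infty\le(1-\theta^2)n+\sup_{\substack{x,y\in K\\|x-y|\le h\sqrt d}}|\tilde\lambda(x)-\tilde\lambda(y)|+\frac{2nd}k.$$
The right side can be made arbitrarily small.

**Step 3: removing the error.** Given $\eta>0$, choose $r$ as in Step 2 with $\|r-\lambda\|_\infty<\eta$. By Step 1, the smooth function $(\lambda-r)/\eta$ lies in $\mathcal K_\ell$. By convexity, so does
$$\frac\lambda{1+\eta}=\frac1{1+\eta}\,r+\frac\eta{1+\eta}\cdot\frac{\lambda-r}\eta.$$
As $\eta\downarrow0$, the left side tends to $\lambda$ in $C^2$. ∎

**Proposition B.8.** *Every target satisfies*
$$\limsup_{\Delta\to0}\Delta^2m_\Delta(\mathrm{Id},\Phi)\le\frac{\|\ell_\Phi\|_\infty}n.$$

*Proof.* Put $\tau=\|\ell_\Phi\|_\infty/n$. Proposition B.5 covers $\tau=0$, so assume $\tau>0$. Set $\lambda=\ell_\Phi/\tau$ and $\psi(t)=\delta(0,t\lambda)$.

We have $\psi(0)=0$. By (7), the triangle inequality and compactness, $\psi$ is finite and Lipschitz on $[0,\tau]$. Since $\|\lambda\|_\infty=n$, Lemmas B.6 and B.7 apply at each $\ell=t\lambda$. They show that the upper right derivative of $\psi$ is at most one everywhere. Therefore $\delta(0,\ell_\Phi)=\psi(\tau)\le\tau$. ∎

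Since $n=d/2$, this completes the proof of Theorem 3.2.

## C Limitation

These results describe what the policy class can express. They do not say which scores training will select. Only the Hessian is bounded uniformly: the constructed scores can have large gradients, and their trajectories pass through a region that grows as $\Delta\to0$. If trajectories must stay in a fixed domain, or scores must come from a fixed network architecture, the lower bounds still hold, but we do not claim the matching upper bounds.
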